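# The fold sizes for which multiple predicting cross-validation selects the true linear model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (MPCV) fits a model separately on each of $K$ folds and predicts every observation by the average of the $K-1$ fits that did not use it. We determine the fold sizes $m=n/K$ for which it identifies a linear model, assuming normal errors and least-squares fits. Suppose that the true model has $d<m$ variables and that some irrelevant variable is available. In fixed dimension, for a class of continuous random designs containing the Gaussian ones, all-subsets MPCV is consistent if and only if $m$ eventually equals $d+1$ or $d+2$. At these two sizes an overfitted one-fold estimator has infinite variance, which acts as a diverging penalty. For nested models with a centred Gaussian design, whose covariance and dimensions may vary freely, the true model beats every larger candidate with probability tending to one if and only if $K\to\infty$ and $(m-d-2)_+/m\to0$. In the fixed-dimensional setting with $p$ predictors, we also give a deletion rule with folds of size $p+1$ that is consistent without knowledge of $d$.

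**KEYWORDS** Cross-validation; infinite variance; model selection; prediction averaging; selection consistency

## 1. Introduction

Cross-validation (CV) goes back to Stone (1974) and Geisser (1975), and its ability to identify a true model is known to depend on how the data are split. In linear regression, ordinary $K$-fold CV overfits with positive limiting probability (Zhang 1993). Consistency can be recovered by using a vanishing fraction of the data for construction (Shao 1993, 1997). Related results cover general regression procedures (Yang 2007; Zhang and Yang 2015) and high-dimensional solution paths (Feng and Yu 2019). These theorems concern criteria that average losses or votes, and their construction samples grow with $n$.

Jung (2018) proposed multiple predicting cross-validation (MPCV). Each fit uses one fold, and the $K-1$ predictions of an observation are averaged *before* the loss is computed. That paper states that MPCV is variable-selection consistent for slowly growing $K$. It recommends $K\approx\log n$, with more than three observations per important variable in each fold.

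The order of averaging and squaring matters. If all folds have the same Gram matrix, the average of $K-1$ one-fold least-squares estimates is the pooled estimate, and MPCV is exactly ordinary $K$-fold CV. Any advantage must therefore come from differences between the folds. This raises the question that we study: is there any fold size for which MPCV is consistent?

There is, and it lies at the opposite extreme from the recommended one. Let $m$ be the fold size and $d<m$ the true dimension. For normal errors, and with at least one irrelevant variable available, we prove the following.

1. In fixed dimension, under mild conditions on a continuous random design, all-subsets MPCV is consistent exactly when $m\in\{d+1,d+2\}$ eventually (Theorem 2.2). In particular, it is inconsistent for $K\approx\log n$.
2. For nested models with a centred Gaussian design, and no restriction on growth rates, the true model beats all larger ones exactly when $K\to\infty$ and $(m-d-2)_+/m\to0$ (Theorem 2.5). Thus a vanishing construction fraction is necessary, but the one-fold fits must also be nearly saturated.

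Both results rest on a finite-sample inequality for fixed designs (Lemma 2.1).

The instability of least squares near saturation is well known (Breiman and Freedman 1983; Mourtada 2022). So is the efficiency loss from averaging fits over small subsamples (Rosenblatt and Nadler 2016; Dobriban and Sheng 2021). Those works concern risk. To our knowledge, it has not been shown before that this instability can make a cross-validation criterion consistent, and no necessary and sufficient condition has been available for MPCV.

Section 2 gives the results, Section 3 gives numerical illustrations, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Consistency of multiple predicting cross-validation

### 2.1. MPCV in linear model

Consider
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is $n\times p$ and independent of $\epsilon$. Let $D^*=\{j:\beta_j\ne0\}$ and $d=|D^*|$. The data are divided, independently of their values, into $K\ge2$ folds of size $m$, so that $n=Km$. A subscript $k$ denotes the $k$th fold and $(-k)$ its complement. A subscript $D$ selects columns.

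A model $D$ can be fitted if every $X_{k,D}$ has full column rank, which requires $|D|\le m$. Write $G_{k,D}=X_{k,D}'X_{k,D}$ and $X_{k,D}^+=G_{k,D}^{-1}X_{k,D}'$. MPCV minimises
$$M(D)=\sum_{k=1}^K\Big\|Y_k-\frac1{K-1}\sum_{l\ne k}X_{k,D}X_{l,D}^+Y_l\Big\|^2=\|(I-W_D)Y\|^2.\tag{2}$$
Here $W_D$ has $(k,l)$ block $X_{k,D}X_{l,D}^+/(K-1)$ for $k\neq l$, and zero diagonal blocks. Up to a factor $n$, this is criterion (4) of Jung (2018). We call MPCV *consistent* if $D^*$ is the unique minimiser with probability tending to one.

For $D\subsetneq F$, define
$$\Delta(D,F)=\|W_F\|_{\rm Fr}^2-\|W_D\|_{\rm Fr}^2,\qquad L_D=1+\|W_D\|,$$
where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. Let $RSS(D)$ be the full-sample residual sum of squares.

**Lemma 2.1:** *Fix the design, and suppose that the models below can be fitted.*

*(a) $M(D)\ge RSS(D)$ for every $D$ and every $Y$.*

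*(b) If $D^*\subseteq D\subsetneq F$, then $\Delta=\Delta(D,F)>0$ and $\mathbb E\{M(F)-M(D)\}=\sigma^2\Delta$. Moreover,*
$$\Pr\{M(F)<M(D)\}\ge\frac1{64}e^{-4\Delta-4},\tag{3}$$
$$\Pr\{M(F)\le M(D)\}\le\min\Big\{10\Big(\frac{L_D^2}{\Delta}\Big)^{1/5},\ 5000\Big(\frac{L_F^2}{\Delta}\Big)^{2}\Big\}.\tag{4}$$

We call $\Delta$ the *price* of the added variables. It has a simple form when $F=D\cup\{j\}$. Regress column $j$ on $X_{l,D}$ within fold $l$. Let $\gamma_l$ be the coefficient vector, let $\zeta_l$ be the residual sum of squares, and put $w_l=(-\gamma_l',1)'$. Then
$$\Delta(D,F)=\frac1{(K-1)^2}\sum_{l=1}^K\frac{\|X_{(-l),F}\,w_l\|^2}{\zeta_l}.\tag{5}$$

Suppose that the matrices $X_k'X_k/m$ are uniformly close to a well-conditioned matrix. This is what conditions (C1) and (C4) of Jung (2018) give when applied to the folds in use. Since $\zeta_l=\|X_{l,F}w_l\|^2$, Equation (5) yields $\Delta=\{1+o(1)\}K/(K-1)$. By (3), MPCV is then inconsistent, so Theorem 2.2 of that paper does not hold for criterion (2) in this setting. The argument given there expands the squared errors of the individual one-fold fits, and the expansion does not carry over to their average.

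### 2.2. Theoretical properties under linear model

Let $p$, $\beta$ and $\sigma$ be fixed, and let $m=m_n$ be any deterministic sequence. We impose the following conditions.

(C1) The rows of $X$ are independent copies of a vector $x$ with $\mathbb E\|x\|^2<\infty$.

(C2) The vector $x$ has a density, and the conditional density of each coordinate given the others is bounded by a constant.

(C3) The density of $x$ is bounded away from zero near the origin.

Every non-degenerate Gaussian distribution satisfies these conditions. Condition (C2) limits how often a fold is nearly singular, and (C3) ensures that this does happen. The candidates are all non-empty subsets of at most $m$ variables.

**Theorem 2.2:** *Suppose that (C1) through (C3) hold, $1\le d<p$ and $m>d$. Then MPCV is consistent if and only if $m\in\{d+1,d+2\}$ for all large $n$.*

The two sizes arise as follows. A one-fold estimator with $j$ variables has finite variance exactly when $m\ge j+2$. If $m\ge d+3$, adding one irrelevant variable has a bounded price. If $m=d+2$, the true model has finite variance and every larger model has infinite variance. If $m=d+1$, the true model also has infinite variance, but the larger model has much heavier tails.

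The admissible sizes depend on the unknown $d$. The next result shows that this is a real obstacle for all-subsets search, and that it can be avoided by comparing only the largest models.

**Corollary 2.3:** *Suppose that (C1) through (C3) hold.*

*(a) If $p\ge4$, no sequence $m_n$ makes all-subsets MPCV consistent for every $\beta\ne0$.*

*(b) Let $p\geq2$, $F=\{1,\dots,p\}$ and $\widehat D=\{j:M(F)<M(F\setminus\{j\})\}$. If $m=p+1$, then $\Pr(\widehat D=D^*)\to1$ for every $\beta$. If $m\ge p+2$ and $d<p$, this convergence fails.*

Deleting one variable at a time is a familiar device for information criteria (Nishii, Bai, and Krishnaiah 1988). In (b) no penalty has to be specified, because the folds generate one. For Gaussian designs we can compute its size.

**Proposition 2.4:** *Let the rows of $X$ be centred non-degenerate Gaussian vectors, and let $\Delta=\Delta(D^*,D^*\cup\{j\})$ with $j\notin D^*$ and $d\geq1$. If $m\ge d+3$, then*
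$$\mathbb E\Delta=\frac K{K-1}\cdot\frac{m(m-1)}{(m-d-1)(m-d-2)}.\tag{6}$$
*If $d$ is fixed and $m=d+2$, then $\Delta/\log n\to(d+1)(d+2)/2$ in probability.*

On this scale the price under AIC is 1, and the price under BIC is $\log n-1$. So MPCV charges a price of BIC order at $m=d+2$.

### 2.3. MPCV in high-dimensional modelling

Now all of $p,d,m,K,\beta$ and $\sigma$ may depend on $n$, and $p$ may exceed $n$. We consider order selection, as in Breiman and Freedman (1983).

(D1) The rows of $X$ are independent $N(0,\Sigma_n)$, where $\Sigma_n$ is any positive definite matrix.

(D2) The candidates are $D_j=\{1,\dots,j\}$ for $1\le j\le J=\min(p,m)$, and $D^*=D_d$ with $1\le d<J$.

Let $\tau^2=\beta_d^2\operatorname{Var}(x_d\mid x_1,\dots,x_{d-1})$ be the signal carried by the last important variable.

**Theorem 2.5:** *Suppose that (D1) and (D2) hold.*

*(a) $\Pr\{M(D_d)<M(D_j)\text{ for all }d<j\le J\}\to1$ if and only if*
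$$K\to\infty\qquad\text{and}\qquad\frac{(m-d-2)_+}{m}\to0.\tag{7}$$
*In particular, (7) is necessary for consistency.*

*(b) MPCV is consistent if (7) holds and*
$$\frac{\tau^2}{\sigma^2}\Big/\Big\{\frac1{\sqrt n}+\frac{m\log n}{K(m-d)}\Big\}\to\infty.$$

For bounded $d$, condition (7) gives the two sizes of Theorem 2.2. For $d\to\infty$, it says that $K\to\infty$ and $d/m\to1$. The number of overfitted candidates need not be bounded.

A diverging price is not enough on its own. If $K$ is fixed and $d/m\to1$, the price diverges, but the fluctuations of the criterion grow at least as fast.

## 3. Numerical illustrations

Table 1 evaluates Proposition 2.4 for five important variables. The sizes 15 and 30 are those suggested for this case by Jung (2018). Both give a price closer to that of AIC than to that of BIC when $n$ is large.

**Table 1.** Price of one irrelevant variable for a Gaussian design with $d=5$ and $K\to\infty$. The first entry is the growth of $\Delta$ in probability, and the others are limits of $\mathbb E\Delta$.

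| $m$ | 7 | 8 | 10 | 15 | 30 | $\infty$ |
|---|---|---|---|---|---|---|
| Price | $21\log n$ | 28 | 7.5 | 2.92 | 1.58 | 1 |

The simulations of Jung (2018) are more favourable to MPCV, and the following approximation suggests why. Suppose that the fold Gram matrices coincide and that there is one irrelevant variable. Let $Z_1,\dots,Z_K$ be its standardised one-fold coefficients, and put $Q=\sum_k(Z_k-\bar Z)^2$. In units of $\sigma^2$, including the variable changes (2) by $(2K-1)Q/(K-1)^2-K\bar Z^2$. If squared errors are averaged instead of predictions, the change is $(K+1)Q/(K-1)-K\bar Z^2$.

For $K=5$, the variable is therefore excluded with probability $\Pr(t_4^2<9/4)=0.79$ in the first case and $\Pr(t_4^2<6)=0.93$ in the second. These correspond to 238 and 279 successes in 300 runs. The counts reported for this case in Table 2 of that paper are 281 and 277, which agree with averaging squared errors. We have not rerun those simulations, and this comparison is not used in any proof.

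## 4. Discussion

Averaging predictions removes the variance that makes small construction samples useful for identification. In the settings above, enough variance survives only when the one-fold fits are nearly saturated. The resulting penalty is random, so Corollary 2.3(b) is an asymptotic statement and not a claim of superiority over BIC in finite samples.

Our proofs use normal errors, equal folds and unpenalised fits. Condition (C2) excludes an intercept and discrete predictors. Theorem 2.5 covers nested candidates, and we do not treat all-subsets search in growing dimension.

## Appendix

Write $\xi=\epsilon/\sigma$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $U\gtrsim_p a$ for $a/U=O_p(1)$.

For any square matrix $Q$, the form $\xi'Q\xi$ has mean $\operatorname{tr}Q$, variance at most $2\|Q\|_{\rm Fr}^2$, and fourth central moment at most $60\|Q\|_{\rm Fr}^4$. If a Gaussian vector $g$ has any mean and a covariance matrix of trace $v>0$, then
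$$\Pr(\|g\|^2\le\eta v)\le\sqrt{e\eta}.\tag{A1}$$
This follows from $\mathbb Ee^{-t\|g\|^2}\le(1+2tv)^{-1/2}$ with $t=1/(2\eta v)$.

**Proof of Lemma 2.1:** Let $P_D$ be block diagonal with blocks $X_{l,D}X_{l,D}^+$, and let $B_D=[X_{1,D}^+,\dots,X_{K,D}^+]$. Then
$$(K-1)W_D=X_DB_D-P_D,\qquad W_DX_D=X_D.\tag{A2}$$
If $y^\circ$ is the full-sample residual of $y$ on $X_D$, it follows that
$$y^{\circ\prime}(I-W_D)y=\|y^\circ\|^2+\|P_Dy^\circ\|^2/(K-1).$$
Hence $\|(I-W_D)y\|\ge\|y^\circ\|$, which is (a).

For (b), put $A=I-W_D$, $V=W_F-W_D$ and $\Pi=I-P_D$. A vector in the span of $X_{l,D}$ is fitted exactly by both models, so $W_FP_D=W_D$ and $V=W_F\Pi$. Consequently,
$$VW_D'=0,\qquad \|V\|_{\rm Fr}^2=\Delta,\qquad \max(\|V\|,\|W_D\|)\le\|W_F\|.$$
Since $V$ has zero diagonal blocks, we also have $\operatorname{tr}(\Pi V)=\operatorname{tr}(A'V)=0$.

Suppose that $F=D\cup\{j\}$, and let $z_l^\perp$ be the residual vector of column $j$ on $X_{l,D}$. The $(k,l)$ block of $V$, for $k\ne l$, is $X_{k,F}w_lz_l^{\perp\prime}/\{(K-1)\zeta_l\}$. This proves (5). It also gives $\Delta>0$ in general, because prices add along chains of models.

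Both models reproduce $X\beta$, so
$$T(\xi):=\frac{M(F)-M(D)}{\sigma^2}=\|V\xi\|^2-2\xi'A'V\xi,\qquad \mathbb ET=\Delta.$$

*Upper bounds.* The form $\xi'A'V\xi$ has mean zero and variance at most $2L_D^2\Delta$. By (A1) and Chebyshev's inequality,
$$\Pr(T\le0)\le\sqrt{e\eta}+\frac{8L_D^2}{\eta^2\Delta}.$$
Taking $\eta=(L_D^2/\Delta)^{2/5}$ gives the first bound in (4). The matrix of the quadratic form $T$ has Frobenius norm at most $3L_F\sqrt\Delta$. The fourth-moment bound therefore gives the second bound in (4).

*Lower bound.* Decompose
$$T=T_1-2(AP_D\xi)'V\xi,\qquad T_1=\|V\xi\|^2-2\xi'\Pi V\xi.\tag{A3}$$
Both $T_1$ and $V\xi$ are functions of $\Pi\xi$. Given $\Pi\xi$, the remaining term is centred normal. Also $\mathbb E|T_1|\le\Delta+2\sqrt{2\Delta}\le2\Delta+2$. With $h^2=4\Delta+4$, Markov's inequality and conditional symmetry give $\Pr(T<h^2)\ge1/4$.

Let $u$ be a unit vector in the span of $X_F$ that is orthogonal to $X_D$. Then $(I-W_F)u=0$, and $\|Au\|\ge1$ by (a). Thus
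$$T(\xi+hu)\le T(\xi)-2h(A\xi)'Au-h^2.$$
The first term on the right is even in $\xi$ and the second is odd. Hence $\Pr\{T(\xi+hu)<0\}\ge1/8$. A change of measure and the Cauchy–Schwarz inequality now give
$$\frac18\le\mathbb E\big[1\{T(\xi)<0\}\,e^{hu'\xi-h^2/2}\big]\le\{\Pr(T<0)\,e^{h^2}\}^{1/2}.$$
This is (3). ■

**Proof of Theorem 2.2:** *Step 1: tails within a fold.* Consider a model $F$ with $|F|\le m$, and put $\nu=m-|F|+1$. Each diagonal entry of $G_{l,F}^{-1}$ equals $1/\zeta$, where $\zeta$ is the squared distance of one column from the span of the others. We claim that
$$\Pr(\zeta\le\nu t)\le(Ct)^{\nu/2}\quad(t>0),\tag{A4}$$
and that, for fixed $m$,
$$\Pr(\zeta\le t)\ge ct^{\nu/2}\quad(0<t\le1).\tag{A5}$$

Theorem 1.1 of Rudelson and Vershynin (2015) states that if a vector has independent coordinates with densities at most $b$, then its orthogonal projection onto any $\nu$-dimensional subspace has density at most $(Cb)^\nu$. Condition on the other $p-1$ columns and apply this using (C2). A ball of radius $\sqrt{\nu t}$ in $\mathbb R^\nu$ has volume at most $(2\pi et)^{\nu/2}$, so (A4) follows.

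By (C3), the fold matrix has a density bounded below on a small cube centred at zero. Fix the other columns in that cube. The values of the remaining column that lie in the cube and within distance $\sqrt t$ of the relevant span have volume at least $ct^{\nu/2}$. This proves (A5).

Integrating (A4) gives $\mathbb E(1/\zeta)\le C/\nu$ for $\nu\ge3$. For $K$ independent copies and fixed $m$, we obtain:

- If $\nu=2$, then $K^{-1}\sum_l1/\zeta_l$ is $O_p(\log K)$, by (A4) and truncation. It also tends to infinity in probability, since (A5) makes the mean infinite.
- If $\nu=1$, then $\max_l1/\zeta_l\gtrsim_pK^2$, by (A5).

*Step 2: larger folds.* Let $D\supseteq D^*$, $F=D\cup\{j\}$ with $j\notin D$, and $m\ge|D|+3$. By independence of the folds,
$$\mathbb E\Delta(D,F)\le\mathbb E\|W_F\|_{\rm Fr}^2=\frac{Km}{K-1}\operatorname{tr}\{\mathbb E(x_Fx_F')\,\mathbb EG_{1,F}^{-1}\}\le\frac{Cm}{m-|D|}\le C.$$
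By (3) and Jensen's inequality, $\Pr\{M(F)<M(D)\}$ is bounded away from zero. Taking $D=D^*$ along a subsequence proves necessity.

*Step 3: the two critical sizes.* Let $D\supseteq D^*$, and let $m$ be fixed with $m-|D|\in\{1,2\}$. The law of large numbers gives $X'X/n\to\mathbb Exx'$, which is positive definite. Also $\max_l\|X_l\|^2/n\to0$ in probability. So, with probability tending to one, the eigenvalues of all the matrices $X_{(-l)}'X_{(-l)}/n$ lie in a fixed interval $[c,C]$.

Let $F\supsetneq D$ be a model with $|F|\le m$, and choose $j\in F\setminus D$. On the above event, (5) and $\|w_l\|\ge1$ give
$$\|W_D\|_{\rm Fr}^2\le\frac CK\sum_l\operatorname{tr}G_{l,D}^{-1},\qquad \Delta(D,F)\ge\Delta(D,D\cup\{j\})\ge\frac cK\sum_l\frac1{\zeta_l}.$$
If $m=|D|+2$, Step 1 gives $\|W_D\|_{\rm Fr}^2=O_p(1)$ and $\Delta(D,F)\to\infty$ in probability. If $m=|D|+1$, it gives $\|W_D\|_{\rm Fr}^2=O_p(\log K)$ and $\Delta(D,F)\gtrsim_pK$.

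In both cases $L_D^2/\Delta(D,F)\to0$ in probability. Hence $\Pr\{M(F)\le M(D)\}\to0$ by (4).

*Step 4: omitted variables.* For $D$ as in Step 3, we have $\|W_D\xi\|^2=O_p(\log n)$, so $M(D)/n\to\sigma^2$ in probability. If $D'\not\supseteq D^*$, then
$$\frac{M(D')}n\ge\frac{RSS(D')}n\to\sigma^2+\min_b\mathbb E(x'\beta-x_{D'}'b)^2>\sigma^2.$$
There are finitely many candidates. Applying Steps 3 and 4 with $D=D^*$, separately on the subsequences $m=d+1$ and $m=d+2$, proves sufficiency. ■

**Proof of Corollary 2.3:** By Step 2, consistency for a vector $\beta$ with $d=1$ forces $m\le3$ eventually. A model with four variables then cannot be fitted. This proves (a).

For (b), let $m=p+1$. If $j\notin D^*$, apply Step 3 with $D=F\setminus\{j\}$. If $j\in D^*$, apply Step 4 with $D=F$ and $D'=F\setminus\{j\}$. The failure for $m\ge p+2$ follows from Step 2 with $D=F\setminus\{j\}$ and $j\notin D^*$. ■

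**Proof of Proposition 2.4:** The matrices $W_D$ of a nested chain are unchanged by an invertible triangular transformation of the columns. We may therefore assume that the design has independent standard normal entries.

When one column is added to $a<m$ columns, standard Gaussian regression theory shows that the following three variables are independent:
$$\frac{\|X_{(-l),F}w_l\|^2}{\|w_l\|^2}\sim\chi^2_{n-m},\qquad \frac1{\|w_l\|^2}\sim{\rm Beta}\Big(\frac{m-a+1}2,\frac a2\Big),\qquad \zeta_l\sim\chi^2_{m-a}.\tag{A6}$$
Take $a=d$. Then $\mathbb E\|w_l\|^2=(m-1)/(m-d-1)$, and taking expectations in (5) gives (6).

If $m=d+2$ is fixed, then $X_{(-l),F}'X_{(-l),F}/n\to I$ uniformly in $l$. Hence $\Delta=\{1+o_p(1)\}\,mK^{-1}\sum_lU_l$, where the $U_l=\|w_l\|^2/\zeta_l$ are independent and identically distributed. As $t\to\infty$, monotone convergence gives
$$t\Pr(U_l>t)=\mathbb E\,t\big(1-e^{-\|w_l\|^2/(2t)}\big)\to\frac{d+1}2.$$
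The weak law with truncated means (Feller 1971, Section VII.7) yields $\sum_lU_l/(K\log K)\to(d+1)/2$ in probability. Since $\log K/\log n\to1$, the result follows. ■

**Proof of Theorem 2.5:** As above, we may take $\Sigma_n=I$. Put $r=m-d$. Write $W_j,B_j,L_j,G_{l,j}$ for the quantities of model $D_j$, and put $\Delta_j=\Delta(D_d,D_j)$.

We use three published facts about a matrix $\Gamma$ with independent standard normal entries.

- If $\Gamma$ is $N\times j$ with $N\geq j$, its singular values lie between $\sqrt N-\sqrt j-t$ and $\sqrt N+\sqrt j+t$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).
- If $\Gamma$ has $j$ rows and $S$ is fixed, then $\mathbb E\|\Gamma S\|\le\sqrt j\|S\|+\|S\|_{\rm Fr}$ (Halko, Martinsson, and Tropp 2011, Proposition 10.1).
- For $2\le j\le m$ and $t\ge1$ (Chen and Dongarra 2005; Halko, Martinsson, and Tropp 2011, Proposition A.3),
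$$\Pr\Big\{\|G_{l,j}^{-1}\|\ge\frac{te^2m}{(m-j+1)^2}\Big\}\le t^{-(m-j+1)/2}.\tag{A7}$$

*Step 1: necessity.* If (7) fails, there is a subsequence on which either $(r-2)/m\ge c$, or $K$ is constant and $r/m\to0$. In the first case, (6) bounds $\mathbb E\Delta_{d+1}$. Then (3) and Jensen's inequality show that $\Pr\{M(D_{d+1})<M(D_d)\}$ stays away from zero.

Consider the second case, and put $\rho=m/r\to\infty$. Use the notation of the proof of Lemma 2.1 with $D=D_d$ and $F=D_{d+1}$, and write $v=V\xi$. By (5) and (A6), $\Delta_{d+1}=O_p(\rho^2)$. Hence $\|v\|=O_p(\rho)$ and $T_1=O_p(\rho^2)$.

By (A3), given the design and $\Pi\xi$, the variable $T$ is normal with mean $T_1$. Its conditional standard deviation is
$$2\|P_Dv-W_d'v\|\ge2\|W_d'v\|-2\|v\|.$$
It therefore suffices to prove that $\|W_d'v\|\gtrsim_p\rho^2$. The ratio of the conditional mean to the conditional standard deviation is then $O_p(1)$, and so $\liminf\Pr(T<0)>0$.

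For the rest of this step, $X_k$ and $G_k$ refer to the first $d$ columns, and $G_{(-1)}=\sum_{k\ne1}G_k$. Let $z$ be column $d+1$, and put $c_l=z_l^{\perp\prime}\xi_l/\zeta_l$. The blocks of $v$ are
$$v_k=\frac1{K-1}\sum_{l\ne k}c_l(z_k-X_k\gamma_l).$$
Condition on $\xi$, the first $d$ columns, $z_1^\perp$, and $z_2,\dots,z_K$. Then $\gamma_1\sim N(0,G_1^{-1})$, and the first block of $W_d'v$ equals a constant vector minus
$$(K-1)^{-2}c_1(X_1^+)'G_{(-1)}\gamma_1.$$
The trace of its conditional covariance is
$$\frac{c_1^2}{(K-1)^4}\operatorname{tr}\{(G_1^{-1}G_{(-1)})^2\}\ge\frac{c_1^2}{(K-1)^4}\sum_{a=1}^d\mu_a^2\,(u_a'G_{(-1)}u_a)^2,\tag{A8}$$
where $(\mu_a,u_a)$ are the eigenpairs of $G_1^{-1}$.

Given $X_1$, each $u_a'G_{(-1)}u_a$ is $\chi^2_{n-m}$. By a union bound, all of them exceed $m/2$ with probability tending to one. Also $c_1^2$ is distributed as $\chi_1^2/\chi_r^2$, so $c_1^2\gtrsim_p1/r$.

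Next, regress the first column of $X_1$ on the other $d-1$ columns. The first column of $G_1^{-1}$ has squared norm $\|w\|^2/\zeta^2$, with $w$ and $\zeta$ as in (A6) for $a=d-1$. This squared norm is therefore $\gtrsim_pm/r^3$. By rotational invariance, its conditional mean given the eigenvalues is $\sum_a\mu_a^2/d$. Conditional Markov's inequality gives $\sum_a\mu_a^2\gtrsim_pdm/r^3$.

Since $d/m\to1$, the trace in (A8) is $\gtrsim_pm^4/r^4$. Now (A1) gives $\|W_d'v\|\gtrsim_p\rho^2$, which completes the proof of necessity.

*Step 2: reduction for sufficiency.* Assume (7). It is enough to treat subsequences on which $m$ is constant or $m\to\infty$. If $m$ is constant, we may also take $d$ and $J$ constant, with $r\in\{1,2\}$. Step 3 of the proof of Theorem 2.2 then gives (a), together with $\|W_d\|_{\rm Fr}^2=O_p(\log n)$.

In Steps 3 to 6, we therefore assume that $m\to\infty$, $K\to\infty$ and $r/m\to0$. For $d<j\le J$, put $i=j-d$ and $s=m-j$, so that $i+s=r$.

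*Step 3: a lower bound on the price.* Prices add along the chain, so (5) gives
$$\Delta_j=\frac1{(K-1)^2}\sum_{a=d}^{j-1}\sum_{l=1}^KU_{a,l},$$
where $U_{a,l}$ is the $l$th summand of (5) for the step from $D_a$ to $D_{a+1}$. By (A6), $\mathbb E(y_a/U_{a,l})^4\le C$, where
$$y_a=\frac{(n-m)(m+1)}{(m-a)(m-a+1)}.$$
The sum of these scales telescopes:
$$\frac K{(K-1)^2}\sum_{a=d}^{j-1}y_a\ge m^2\Big(\frac1{s+1}-\frac1{r+1}\Big)=\frac{m^2i}{(s+1)(r+1)}.$$
Apply Jensen's inequality to the convex function $t^{-4}$, with weights proportional to $y_a$. This needs no independence between the summands, and gives
$$(\mathbb E\Delta_j^{-4})^{1/4}\le\frac{C(s+1)(r+1)}{m^2i}.\tag{A9}$$

*Step 4: an upper bound on $L_j$.* Let $\mathcal E=\{\|X_{D_J}\|\le3\sqrt n\}$, whose probability tends to one. By (A2), on $\mathcal E$,
$$L_j^2\le C(1+m\|B_j\|^2/K)\qquad(d\le j\le J).\tag{A10}$$
Let $\mathcal S_j$ denote the eigenvalues of $G_{1,j},\dots,G_{K,j}$. We claim that
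$$\mathbb E(\|B_j\|^8\mid\mathcal S_j)\le Cg_j^4,\qquad g_j=\max_l\|G_{l,j}^{-1}\|+\frac1j\sum_l\operatorname{tr}G_{l,j}^{-1}.\tag{A11}$$

We use the comparison of Haar and Gaussian matrices from Marcus and Pisier (1981). Given $\mathcal S_j$, the norm $\|B_j\|$ is distributed as $\|[O_1S_1,\dots,O_KS_K]\|$. Here the $O_l$ are independent Haar orthogonal matrices, and $S_l^2$ is the diagonal matrix of eigenvalues of $G_{l,j}^{-1}$.

A standard Gaussian $j\times j$ matrix can be written as $\Gamma_l=O_l|\Gamma_l|$ with independent factors, and $\mathbb E|\Gamma_l|=\kappa I$ for a scalar $\kappa$. We have $\mathbb E\operatorname{tr}|\Gamma_l|^2=j^2$ and $\mathbb E\operatorname{tr}|\Gamma_l|^4\le3j^3$, so Hölder's inequality gives $\kappa\ge\sqrt{j/3}$.

Put $\Gamma=[\Gamma_1,\dots,\Gamma_K]$ and $S=\operatorname{diag}(S_1,\dots,S_K)$. Jensen's inequality bounds the conditional moment in (A11) by $\kappa^{-8}\mathbb E\|\Gamma S\|^8$. The map $\Gamma\mapsto\|\Gamma S\|$ is $\|S\|$-Lipschitz. Gaussian concentration and the quoted bound on its mean give
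$$\mathbb E\|\Gamma S\|^8\le C(\sqrt j\|S\|+\|S\|_{\rm Fr})^8.$$
This proves (A11).

*Step 5: candidates with $s\ge16$.* By (A7), $\mathbb E\|G_{l,j}^{-1}\|^8\le C(m/s^2)^8$. Each diagonal entry of $G_{l,j}^{-1}$ is distributed as $1/\chi^2_{s+1}$. Hence
$$(\mathbb Eg_j^4)^{1/4}\le C(K^{1/8}m/s^2+K/s).$$
By (A10) and (A11),
$$\{\mathbb E(L_j^81_{\mathcal E})\}^{1/4}\le C(m/s+K^{-7/8}m^2/s^2).$$
Combine this with (A9), the second bound in (4), and the Cauchy–Schwarz inequality. Using $r/(is)=1/i+1/s$, we obtain
$$\Pr\{M(D_j)\le M(D_d),\ \mathcal E\}\le C\Big\{\frac r{mi}+K^{-7/8}\Big(\frac1i+\frac1s\Big)\Big\}^2.$$
The sum over all these candidates is at most $C(r^2/m^2+K^{-7/4})$, which tends to zero.

*Step 6: the remaining candidates.* There are at most 16 of them, and each has $\Delta_j\ge\Delta_{d+1}$. By the first bound in (4), it suffices to show that $L_d^2/\Delta_{d+1}\to0$ in probability. We may treat $r\ge2$ and $r=1$ on separate subsequences.

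If $r\ge2$, then (A7) gives $\max_l\|G_{l,d}^{-1}\|=O_p(K^{2/3}m/r^2)$. Taking expectations gives $d^{-1}\sum_l\operatorname{tr}G_{l,d}^{-1}=O_p(K/r)$. By (A9) through (A11),
$$L_d^2/\Delta_{d+1}=O_p(r/m+K^{-1/3})=o_p(1).$$

If $r=1$, then (A7) gives $\max_l\|G_{l,d}^{-1}\|=O_p(n)$. The diagonal entries are distributed as $1/\chi_2^2$. Truncating them at a large multiple of $n$ gives $d^{-1}\sum_l\operatorname{tr}G_{l,d}^{-1}=O_p(K\log n)$. Thus $L_d^2=O_p(m^2+m\log n)$.

To bound the price in this case, note that with probability tending to one every $X_{(-l),D_{d+1}}$ has smallest singular value at least $\sqrt n/2$. Let $l^*$ minimise $\zeta_l\sim\chi_1^2$. Then $\zeta_{l^*}=O_p(K^{-2})$. By (A6), $l^*$ is independent of the $w_l$, so $\|w_{l^*}\|^2\gtrsim_pm$. Keeping only the term $l^*$ in (5) gives $\Delta_{d+1}\gtrsim_pKm^2$. Therefore
$$L_d^2/\Delta_{d+1}=O_p(1/K+\log n/n)=o_p(1).$$
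This completes the proof of (a).

*Step 7: smaller models.* There is nothing more to prove if $d=1$. Otherwise, Steps 2 and 6 give
$$\|W_d\|_{\rm Fr}^2\le\frac{\|X_{D_d}\|^2}{(K-1)^2}\sum_l\operatorname{tr}G_{l,d}^{-1}=O_p\Big(\frac{m^2\log n}r\Big).$$
Put $R=\sqrt n+m^2\log n/r$. Since $\operatorname{tr}W_d=0$,
$$M(D_d)/\sigma^2=\|\xi\|^2-2\xi'W_d\xi+\|W_d\xi\|^2=n+O_p(R).$$
By Lemma 2.1(a), every $j<d$ satisfies $M(D_j)\ge RSS(D_{d-1})$. The latter is distributed as $(\sigma^2+\tau^2)\chi^2_{n-d+1}$. This chi-squared variable equals $n+O_p(R)$, because $d\le m^2/r$, and it exceeds $n/4$ with probability tending to one. On that event,
$$\min_{j<d}\frac{M(D_j)-M(D_d)}{\sigma^2}\ge\frac{n\tau^2}{4\sigma^2}-O_p(R).$$
The signal condition in (b) says that $n\tau^2/(\sigma^2R)\to\infty$. Together with (a), this proves (b). ■
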